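# A short proof of the derivative formulas for normal-cone mappings under the constant rank condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper concerns the formulas of Henrion, Kruger and Outrata for the contingent cone and the regular normal cone to the graph of the normal-cone mapping of a set given by finitely many $C^2$ inequalities. An elementary proof is given under the Constant Rank qualification condition alone. Each tangent direction is extended to a vector field, and the normals at nearby points are tested against this field. Apart from linear algebra and differentiation, the proof needs only the Farkas lemma and the local solvability of an ordinary differential equation. For the associated generalized equations with a surjective parameter Jacobian, it yields the graphical derivative and the regular coderivative of the solution map.

*2010 Mathematics Subject Classification.* 49J53, 90C31, 90C46.

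*Key words and phrases.* Generalized equation, normal-cone mapping, graphical derivative, regular coderivative, constant rank CQ.

## 1 Introduction

Henrion, Kruger and Outrata [9] studied the *generalized equation* (GE)

$$0\in F(x,y)+\widehat N_\Gamma(y),\tag{1}$$

with a parameter $x\in\mathbb R^n$, an unknown $y\in\mathbb R^m$, a continuously differentiable mapping $F:\mathbb R^n\times\mathbb R^m\to\mathbb R^m$, and the set

$$\Gamma=\{y\in\mathbb R^m\mid q_i(y)\le 0,\ i=1,\dots,s\}\tag{2}$$

defined by $C^2$ functions $q_i$. Their main result, [9, Theorem 6], describes the contingent cone and the regular normal cone to the graph of $\widehat N_\Gamma$ in terms of an arbitrary Lagrange multiplier. It assumes the Mangasarian–Fromovitz and the Constant Rank qualification conditions (MFCQ and CRCQ). The proof combines the sensitivity theorem of Ralph and Dempe [14], a coderivative formula from [10], the relation between projections and normals for prox-regular sets, and a rescaling argument.

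A second route has since become available. Gfrerer and Outrata [8] computed the contingent cone under much weaker conditions, and Chieu and Hien [5] showed that metric subregularity of the constraints suffices. Benko [4] derived formulas of this kind from a calculus based on inner calmness\* of the multiplier mapping. In that generality, the admissible multipliers solve a linear program which depends on the direction. To recover the formula of [9], one must also know that constant rank implies metric subregularity and that it makes the choice of multiplier irrelevant; see [7, Proposition 5.3] and [8, Lemma 4] for the latter step. This is carried out by Chieu, Trang and Yen [6, Theorem 3.1], the closest recent work. They assume only a relaxed form of CRCQ, so the redundancy of MFCQ is already known.

The aim of this note is to prove the theorem of [9] directly, under CRCQ alone and without any of these results. We fix one multiplier at the outset and extend each tangent direction to a vector field. Pairing the fields with the normals at nearby points gives one inclusion for the contingent cone, and their integral curves give the other. The argument needs no projection onto $\Gamma$, no error bound, no multipliers representing the given nearby normals, and no comparison of different multipliers.

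Several ingredients are borrowed. Feasible arcs along which the constraints tangent to a given direction stay active are a standard consequence of CRCQ, see [11, 1]. Obtaining such an arc by integrating a projected direction is a textbook device under linear independence, see [3, Chapter 5]. Perturbing a multiplier along an arc and taking the polar of the resulting cone are also familiar steps. The contribution here is the use of the vector field as a test vector at nearby points (Step 1 in the proof of Theorem 2), which replaces the machinery described above.

Section 2 fixes the definitions and lists the standard facts needed. Section 3 contains the proof and the resulting formulas for the solution map of (1). Section 4 records two applications and an example.

We write $\operatorname{Gr}\Phi$ for the graph of a multifunction $\Phi$, $K^0$ for the negative polar of a cone $K$, and $q=(q_1,\dots,q_s)$.

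## 2 Preliminaries

For a set $C$ in a Euclidean space and $u\in C$, the *contingent cone* and the *regular normal cone* are

$$T_C(u):=\{d\mid \exists\, t_k\downarrow0,\ d_k\to d:\ u+t_kd_k\in C\},\qquad \widehat N_C(u):=(T_C(u))^0 .$$

We put $\widehat N_C(u)=\emptyset$ for $u\notin C$. The *limiting normal cone* $N_C(u)$ consists of all limits of vectors $v_k\in\widehat N_C(u_k)$ with $u_k\to u$. The *graphical derivative* and the *regular coderivative* of a multifunction $\Phi$ at $(\bar x,\bar y)\in\operatorname{Gr}\Phi$ are

$$D\Phi(\bar x,\bar y)(h):=\{k\mid (h,k)\in T_{\operatorname{Gr}\Phi}(\bar x,\bar y)\},$$

$$\widehat D^*\Phi(\bar x,\bar y)(y^*):=\{x^*\mid (x^*,-y^*)\in\widehat N_{\operatorname{Gr}\Phi}(\bar x,\bar y)\}.$$

If $K$ is a closed convex cone, then $K^{00}=K$ and

$$\eta\in N_K(a)\iff a\in K,\quad \eta\in K^0,\quad \langle\eta,a\rangle=0.\tag{3}$$

The Farkas lemma states that the polar of $\{z\mid\langle c_j,z\rangle\le0,\ j=1,\dots,l\}$ is the set of nonnegative combinations of $c_1,\dots,c_l$.

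For $y\in\Gamma$, let $I(y):=\{i\mid q_i(y)=0\}$. If $i\in I(y)$, then $\langle\nabla q_i(y),d\rangle\le0$ for every $d\in T_\Gamma(y)$ by differentiation. Hence, without any qualification condition,

$$\sum_{i\in I(y)}\alpha_i\nabla q_i(y)\in\widehat N_\Gamma(y)\quad\text{whenever all }\alpha_i\ge0.\tag{4}$$

Fix $\bar y\in\Gamma$. *CRCQ holds at $\bar y$* if, for each $J\subset I(\bar y)$, the rank of $\{\nabla q_i(y)\mid i\in J\}$ is constant for $y$ near $\bar y$. We introduce the linearized cone

$$L:=\{z\mid\langle\nabla q_i(\bar y),z\rangle\le0,\ i\in I(\bar y)\},$$

which contains $T_\Gamma(\bar y)$, and for $z\in L$ the index set

$$J(z):=\{i\in I(\bar y)\mid\langle\nabla q_i(\bar y),z\rangle=0\}.$$

A *multiplier* for $\bar v\in\mathbb R^m$ is a vector $\lambda\in\mathbb R^s$ with

$$\bar v=\sum_{i=1}^s\lambda_i\nabla q_i(\bar y),\qquad\lambda\ge0,\qquad\langle\lambda,q(\bar y)\rangle=0.\tag{5}$$

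Finally, the passage to the solution map of (1) uses the change-of-coordinates rule [15, Exercise 6.7]. If $G$ is continuously differentiable, $C=G^{-1}(D)$, $u\in C$, and $\nabla G(u)$ is surjective, then

$$T_C(u)=\{d\mid\nabla G(u)d\in T_D(G(u))\},\qquad\widehat N_C(u)=\nabla G(u)^T\widehat N_D(G(u)).\tag{6}$$

## 3 Main results

**Lemma 1.** *Let CRCQ hold at $\bar y$ and let $z\in L$. There are an open neighborhood $\mathcal U$ of $\bar y$ and a continuous vector field $Z:\mathcal U\to\mathbb R^m$ with $Z(\bar y)=z$ such that, for every $y\in\Gamma\cap\mathcal U$:*

*(i) $\langle\nabla q_i(y),Z(y)\rangle=0$ for all $i\in J(z)$.*

*(ii) There is a $C^1$ arc $\xi:[0,\varepsilon)\to\Gamma$ with $\xi(0)=y$ and $\xi'(0)=Z(y)$ along which each $q_i$, $i\in J(z)$, is constant.*

*(iii) $\langle v,Z(y)\rangle\le0$ for all $v\in\widehat N_\Gamma(y)$, with equality if $I(y)\subset J(z)$.*

*In particular, $T_\Gamma(\bar y)=L$.*

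*Proof.* Let $Z(y)$ be the orthogonal projection of $z$ onto the subspace $\{\nabla q_i(y)\mid i\in J(z)\}^\perp$. Then $Z(\bar y)=z$, and the equalities in (i) hold for every $y$.

Choose $B\subset J(z)$ so that the gradients indexed by $B$ form a basis of $\operatorname{span}\{\nabla q_i(y)\mid i\in J(z)\}$ at $y=\bar y$. For $y$ near $\bar y$ they stay independent by continuity, and so they remain a basis by CRCQ. If $A(y)$ is the matrix with these gradients as rows, then

$$Z(y)=z-A(y)^T\big(A(y)A(y)^T\big)^{-1}A(y)z$$

(and $Z(y)=z$ if $B=\emptyset$). Thus $Z$ is $C^1$ on an open neighborhood $\mathcal U$ of $\bar y$. By continuity, we may shrink $\mathcal U$ so that on $\mathcal U$

$$\langle\nabla q_i,Z\rangle<0\quad\text{for }i\in I(\bar y)\setminus J(z),\qquad q_i<0\quad\text{for }i\notin I(\bar y).$$

Given $y\in\Gamma\cap\mathcal U$, let $\xi:(-\varepsilon,\varepsilon)\to\mathcal U$ solve $\xi'=Z(\xi)$, $\xi(0)=y$. Along $\xi$, the function $q_i$ is constant if $i\in J(z)$, decreasing if $i\in I(\bar y)\setminus J(z)$, and negative otherwise. Hence $\xi(t)\in\Gamma$ for $t\ge0$. This proves (ii) and shows that $Z(y)\in T_\Gamma(y)$.

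If $I(y)\subset J(z)$, all constraints active at $y$ are constant along $\xi$. Then $\xi(t)\in\Gamma$ for small negative $t$ too, and $-Z(y)\in T_\Gamma(y)$. This proves (iii). Taking $y=\bar y$ gives $L\subset T_\Gamma(\bar y)$. $\square$

The next statement is [9, Theorem 6] without MFCQ. By (3), formula (7) covers both descriptions of the contingent cone given there.

**Theorem 2.** *Let CRCQ hold at $\bar y\in\Gamma$ and let $\bar v\in N_\Gamma(\bar y)$. Then $\bar v\in\widehat N_\Gamma(\bar y)$ and $\bar v$ has a multiplier. Let $\lambda$ be any multiplier for $\bar v$, and put*

$$H:=\sum_{i=1}^s\lambda_i\nabla^2q_i(\bar y),\qquad\mathcal K:=T_\Gamma(\bar y)\cap\{\bar v\}^\perp .$$

*Then*

$$T_{\operatorname{Gr}\widehat N_\Gamma}(\bar y,\bar v)=\{(a,b)\mid b\in Ha+N_{\mathcal K}(a)\},\tag{7}$$

$$\widehat N_{\operatorname{Gr}\widehat N_\Gamma}(\bar y,\bar v)=\{(y^*,v^*)\mid v^*\in\mathcal K,\ y^*+Hv^*\in\mathcal K^0\}.\tag{8}$$

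*Proof.* For $z\in L$, we denote by $Z$ the corresponding field from Lemma 1. Write $\bar v=\lim v_k$ with $v_k\in\widehat N_\Gamma(y_k)$ and $y_k\to\bar y$. By Lemma 1(iii), $\langle\bar v,z\rangle=\lim\langle v_k,Z(y_k)\rangle\le0$ for every $z\in L$. So $\bar v\in L^0=\widehat N_\Gamma(\bar y)$, and a multiplier exists by the Farkas lemma.

Fix any multiplier $\lambda$ and set $g(y):=\sum_i\lambda_i\nabla q_i(y)$, so that $g(\bar y)=\bar v$ and $\nabla g(\bar y)=H$. For $z\in\mathcal K$, the sum $\sum_i\lambda_i\langle\nabla q_i(\bar y),z\rangle$ vanishes and has no positive term. Therefore

$$\lambda_i=0\quad\text{whenever }z\in\mathcal K\text{ and }i\notin J(z).\tag{9}$$

*Step 1: the inclusion "$\subset$" in (7).* Let $t_k\downarrow0$ and $(a_k,b_k)\to(a,b)$ satisfy

$$y_k:=\bar y+t_ka_k\in\Gamma,\qquad v_k:=\bar v+t_kb_k\in\widehat N_\Gamma(y_k).$$

Put $\eta:=b-Ha$. Differentiability of $g$ gives $(v_k-g(y_k))/t_k\to\eta$. For $z\in\mathcal K$ and large $k$, we have $\langle g(y_k),Z(y_k)\rangle=0$ by (9) and Lemma 1(i). Since $Z(y_k)\to z$, we obtain

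$$\langle\eta,z\rangle=\lim_{k\to\infty}\frac{\langle v_k,Z(y_k)\rangle}{t_k}\qquad\text{for every }z\in\mathcal K.\tag{10}$$

By Lemma 1(iii) the limit is nonpositive, so $\eta\in\mathcal K^0$.

Now take $z=a$, which belongs to $T_\Gamma(\bar y)=L$. For $i\in I(\bar y)\setminus J(a)$ we have $q_i(y_k)/t_k\to\langle\nabla q_i(\bar y),a\rangle<0$. For $i\notin I(\bar y)$ we have $q_i(y_k)\to q_i(\bar y)<0$. Hence $I(y_k)\subset J(a)$ for large $k$, and Lemma 1(iii) yields

$$\langle v_k,Z(y_k)\rangle=0 .$$

In the limit, $\langle\bar v,a\rangle=0$, that is, $a\in\mathcal K$. So (10) applies to $z=a$ and gives $\langle\eta,a\rangle=0$. By (3), $\eta\in N_{\mathcal K}(a)$.

*Step 2: the inclusion "$\supset$" in (7).* Let $b=Ha+\eta$ with $\eta\in N_{\mathcal K}(a)$. Since $\bar v\in L^0$, we have $\mathcal K=\{z\in L\mid\langle-\bar v,z\rangle\le0\}$. By (3) and the Farkas lemma,

$$\eta=\sum_{i\in I(\bar y)}\mu_i\nabla q_i(\bar y)-\rho\bar v\qquad\text{with }\mu_i\ge0,\ \rho\ge0 .$$

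From $\langle\eta,a\rangle=\langle\bar v,a\rangle=0$ it follows that $\mu_i=0$ for $i\in I(\bar y)\setminus J(a)$.

Let $\xi$ be the arc of Lemma 1(ii) for $z=a$ and $y=\bar y$, so that $J(a)\subset I(\xi(t))$. Define

$$v(t):=(1-\rho t)\,g(\xi(t))+t\sum_{i\in J(a)}\mu_i\nabla q_i(\xi(t)).$$

By (9) and (4), $v(t)\in\widehat N_\Gamma(\xi(t))$ for small $t\ge0$. The arc $(\xi(t),v(t))$ thus lies in $\operatorname{Gr}\widehat N_\Gamma$. It starts at $(\bar y,\bar v)$ with velocity $(a,Ha+\eta)=(a,b)$, which is therefore a tangent vector.

*Step 3: formula (8).* By (7) and the symmetry of $H$, a pair $(y^*,v^*)$ is a regular normal if and only if

$$\langle y^*+Hv^*,a\rangle+\langle v^*,\eta\rangle\le0\qquad\text{for all }(a,\eta)\in\operatorname{Gr}N_{\mathcal K}.$$

By (3), $\operatorname{Gr}N_{\mathcal K}$ contains $\mathcal K\times\{0\}$ and $\{0\}\times\mathcal K^0$, and it is contained in $\mathcal K\times\mathcal K^0$. The condition is therefore equivalent to $y^*+Hv^*\in\mathcal K^0$ and $v^*\in\mathcal K^{00}=\mathcal K$. $\square$

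**Remark 1.** CRCQ was used only in Lemma 1, and only for the index sets $J(z)$. Consequently, all results of this note hold with CRCQ replaced by the following condition:

> (R) For each $z\in L$, the rank of $\{\nabla q_i(y)\mid i\in J(z)\}$ is constant for $y$ near $\bar y$.

If an equality constraint is written as two inequalities, both belong to every $J(z)$. Thus (R) is implied by the relaxed CRCQ of [13], which is the assumption in [6]. For related direction-dependent rank conditions in second-order optimality theory, see [2].

Let $S(x)$ denote the set of solutions $y$ of (1). For the rest of the paper, fix $(\bar x,\bar y)\in\operatorname{Gr}S$ and put $\bar v:=-F(\bar x,\bar y)$. Let $\lambda$ be any multiplier for $\bar v$, and let $H$ and $\mathcal K$ be as in Theorem 2. We abbreviate

$$P:=\nabla_xF(\bar x,\bar y),\qquad M:=\nabla_yF(\bar x,\bar y)+H.$$

Thus $M$ is the Jacobian in $y$ of the Lagrangian $F(x,y)+\sum_i\lambda_i\nabla q_i(y)$ at $(\bar x,\bar y)$. We now obtain [9, Theorem 7], again without MFCQ.

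**Theorem 3.** *Let CRCQ hold at $\bar y$ and let $P$ be surjective. Then, for all $h\in\mathbb R^n$ and $y^*\in\mathbb R^m$,*

$$DS(\bar x,\bar y)(h)=\{k\mid0\in Ph+Mk+N_{\mathcal K}(k)\},\tag{11}$$

$$\widehat D^*S(\bar x,\bar y)(y^*)=\{P^Tb\mid-b\in\mathcal K,\ 0\in y^*+M^Tb+\mathcal K^0\}.\tag{12}$$

*Proof.* We have $\operatorname{Gr}S=G^{-1}(\operatorname{Gr}\widehat N_\Gamma)$ with $G(x,y):=(y,-F(x,y))$. The Jacobian

$$\nabla G(\bar x,\bar y)(h,k)=(k,\,-Ph-\nabla_yF(\bar x,\bar y)k)$$

is surjective because $P$ is. Hence (6) and (7) give (11). By (6) and (8), the regular normals to $\operatorname{Gr}S$ are the vectors

$$\nabla G(\bar x,\bar y)^T(w,-b)=(P^Tb,\ w+\nabla_yF(\bar x,\bar y)^Tb)\quad\text{with }-b\in\mathcal K,\ w-Hb\in\mathcal K^0 .$$

Setting the second component equal to $-y^*$ gives (12). $\square$

## 4 Applications

The following two consequences are [9, Theorems 8 and 9] without MFCQ. They are derived as in [9]; see [8, 5] for results under weaker qualification conditions.

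The map $S$ has the *isolated calmness* property at $(\bar x,\bar y)$ if there is $\kappa\ge0$ such that $\|y-\bar y\|\le\kappa\|x-\bar x\|$ for all $(x,y)\in\operatorname{Gr}S$ near $(\bar x,\bar y)$. By [12], this holds if and only if $DS(\bar x,\bar y)(0)=\{0\}$.

**Corollary 4.** *Let CRCQ hold at $\bar y$. If $k=0$ is the only solution of $0\in Mk+N_{\mathcal K}(k)$, then $S$ has the isolated calmness property at $(\bar x,\bar y)$. The converse holds when $P$ is surjective.*

*Proof.* The inclusion "$\subset$" in the first formula of (6) follows from the definition of the contingent cone and needs no surjectivity. The same is therefore true of "$\subset$" in (11). Apply this inclusion with $h=0$, and use the equality (11) for the converse. $\square$

**Corollary 5.** *Let $(\bar x,\bar y)$ be a local minimizer of a continuously differentiable function $f$ subject to (1). If CRCQ holds at $\bar y$ and $P$ is surjective, then there is $b\in-\mathcal K$ such that*

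$$0=\nabla_xf(\bar x,\bar y)+P^Tb,\qquad0\in\nabla_yf(\bar x,\bar y)+M^Tb+\mathcal K^0 .$$

*Proof.* Local minimality gives $-\nabla f(\bar x,\bar y)\in\widehat N_{\operatorname{Gr}S}(\bar x,\bar y)$. Apply (12) with $y^*=\nabla_yf(\bar x,\bar y)$. $\square$

**Example 1.** Condition (R) is strictly weaker than CRCQ. In $\mathbb R^4$, take $\bar y=0$ and the six constraints

$$y_1+y_3^2-y_4\le0,\qquad-y_1-y_4\le0,\qquad\pm y_2-y_4\le0,\qquad\pm y_3-y_4\le0 .$$

The first four gradients have rank $3$ when $y_3=0$ and rank $4$ otherwise, so CRCQ fails.

Here $L=\{z\mid z_4\ge\max(|z_1|,|z_2|,|z_3|)\}$. For $z\in L\setminus\{0\}$, the set $J(z)$ contains at most one index from each of the three consecutive pairs of constraints. The corresponding gradients are linearly independent at $0$, and hence near $0$. For $z=0$, the six gradients have rank $4$ near $0$. Thus (R) holds. For instance, with $\bar v=(1,0,0,-1)$, formulas (7) and (8) apply with

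$$H=\operatorname{diag}(0,0,2,0),\qquad\mathcal K=\{z\mid z_1=z_4\ge\max(|z_2|,|z_3|)\}.\qquad\triangle$$

## 5 Conclusion

Under the constant rank condition, the formulas of [9] rest on one fact: a tangent direction extends to a field of tangent directions that stays orthogonal to the same constraint gradients. Identity (10) holds for whichever multiplier is fixed, so independence of the multiplier needs no separate proof. The argument does not replace the theory of [8, 5] under metric subregularity alone, where such fields need not exist and the multiplier may depend on the direction.

## References

[1] R. Andreani, C. E. Echagüe, M. L. Schuverdt: Constant-rank condition and second-order constraint qualification. J. Optim. Theory Appl. **146** (2010), 255–266

[2] R. Andreani, G. Haeser, M. da Rosa, T. P. Silveira: Directional rank conditions and multiplier-independent second-order optimality in nonlinear programming. arXiv:2612.11373 (2026)

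[3] M. S. Bazaraa, H. D. Sherali, C. M. Shetty: Nonlinear Programming: Theory and Algorithms, 3rd ed. Wiley, Hoboken (2006)

[4] M. Benko: On inner calmness\*, generalized calculus, and derivatives of the normal cone mapping. J. Nonsmooth Anal. Optim. **2** (2021), 5881

[5] N. H. Chieu, L. V. Hien: Computation of graphical derivative for a class of normal cone mappings under a very weak condition. SIAM J. Optim. **27** (2017), 190–204

[6] N. H. Chieu, N. T. Q. Trang, N. T. H. Yen: Tilt stability for nonlinear programs under relaxed constant rank constraint qualification. arXiv:2508.06927 (2025)

[7] H. Gfrerer, B. S. Mordukhovich: Complete characterizations of tilt stability in nonlinear programming under weakest qualification conditions. SIAM J. Optim. **25** (2015), 2081–2119

[8] H. Gfrerer, J. V. Outrata: On computation of generalized derivatives of the normal-cone mapping and their applications. Math. Oper. Res. **41** (2016), 1535–1556

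[9] R. Henrion, A. Y. Kruger, J. V. Outrata: Some remarks on stability of generalized equations. J. Optim. Theory Appl. **159** (2013), 681–697. Theorem numbers refer to WIAS Preprint No. 1678, Berlin (2012)

[10] R. Henrion, J. V. Outrata, T. Surowiec: On regular coderivatives in parametric equilibria with non-unique multipliers. Math. Program. **136** (2012), 111–131

[11] R. Janin: Directional derivative of the marginal function in nonlinear programming. Math. Program. Study **21** (1984), 110–126

[12] A. B. Levy: Implicit multifunction theorems for the sensitivity analysis of variational conditions. Math. Program. **74** (1996), 333–350

[13] L. Minchenko, S. Stakhovski: On relaxed constant rank regularity condition in mathematical programming. Optimization **60** (2011), 429–440

[14] D. Ralph, S. Dempe: Directional derivatives of the solution of a parametric nonlinear program. Math. Program. **70** (1995), 159–172

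[15] R. T. Rockafellar, R. J.-B. Wets: Variational Analysis. Springer, Berlin (1998)
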